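# Height and Duration of the Overshoot in On-line Perceptron Learning from a Moving Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student that learns from a moving teacher can, for a while, come closer to an unlearnable true teacher than the moving teacher does. We ask how high this overshoot is and how long it can be made to last. We work in the thermodynamic limit with Gaussian inputs. The true teacher is a nonmonotonic perceptron, and the other machines are simple perceptrons that use perceptron learning with constant rates. Let $\kappa$, assumed nonzero, be the magnitude of the steady direction cosine of the moving teacher. For one student with rate $\eta\to0$, we prove that the maximum direction cosine falls short of unity by an explicit constant times $\eta^{2\kappa/(1+\kappa)}$. We then let each student teach a further student. No member of this chain can keep its direction cosine above $1-\delta$ for more than a fraction $\kappa/(1-\delta)$ of the elapsed time, and long chains attain the fraction $\kappa$. Indeed, if the students share the rate $\eta$, and $\eta\to0$ is followed by $k\to\infty$, the overshoot of the $k$th student becomes a rectangular pulse. Its direction cosine is zero until $t_k=\frac43\pi^{1/4}k^{3/4}/\eta$, unity from $t_k$ to $t_k/(1-\kappa)$, and $\kappa$ on time average afterwards.

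**Keywords:** on-line learning, moving teacher, unlearnable case, overshoot, sum rule, chain pursuit

## 1. Introduction

In on-line learning, a machine is updated once for each example and then discards it. If the machine cannot represent the rule behind the examples, an error-driven algorithm with a constant learning rate never comes to rest. Inoue, Nishimori and Kabashima [1] analyzed such a case, in which a simple perceptron learns from a nonmonotonic one. They found that perceptron learning has a fixed point where the direction cosine between the two machines has a magnitude $\kappa<1$.

A machine in this state can itself serve as a teacher. Miyoshi and Okada [2] introduced this moving teacher in a linear model, and Urakami, Miyoshi and Okada [3] treated the nonlinear model. The numerical solutions in ref. 3 show a phenomenon that the linear model lacks. A slowly learning student overtakes the moving teacher, its direction cosine with the true teacher appears to reach unity, and it then falls back to the level of the moving teacher. Similar overshoots were found numerically for fixed ensemble teachers [4] and for moving ones [5]. Students that surpass their teachers are now studied under the name of weak-to-strong generalization, and the gain from early stopping has been quantified for random feature regression [6, 7]. To our knowledge, neither the height nor the duration of the perceptron overshoot has been obtained analytically.

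It is known that Hebbian learning or a suitably scheduled rate can align a machine permanently [1, 5]. Our question concerns the overshoot itself, so we keep the rule of ref. 3. The student of that model is again a moving machine. If it teaches a second student, which teaches a third, and so on, is its brief moment of alignment lost or amplified?

In this paper we prove three results in the thermodynamic limit, for $0<\kappa<1$. First, a sum rule limits the fraction of time during which any member of the chain can be aligned. Second, the peak of the first student is never unity. As its rate $\eta$ tends to zero, the deficit obeys a power law whose exponent depends continuously on the true teacher. Third, when $\eta\to0$ is followed by the limit of a long chain, the peak widens into a plateau of perfect alignment that occupies the largest fraction of time allowed by the sum rule.

Several ideas are borrowed. The sum rule is a form of the moment matching property of perceptron learning used in herding [8]. At small $\eta$ one student follows the classical pursuit curve of Bouguer, and a chain becomes a chain pursuit of the kind studied by Bruckstein [9]. His observation that successive paths become shorter underlies one step in §4.3.

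## 2. Model

The true teacher $\boldsymbol A$ is a fixed $N$-dimensional vector with $\|\boldsymbol A\|=\sqrt N$. The components of each input $\boldsymbol x$ are independent and obey $\mathcal N(0,1/N)$. The true output is

$$d=\operatorname{sgn}\big((y-a)y(y+a)\big),\qquad y=\boldsymbol A\cdot\boldsymbol x,$$

where $a>0$ and $a\ne a_c\equiv\sqrt{2\ln2}$.

The learning machines are $\boldsymbol J_0,\boldsymbol J_1,\boldsymbol J_2,\dots$. Here $\boldsymbol J_0$ is the moving teacher and $\boldsymbol J_k$ is the $k$th student. All their initial components are independent and obey $\mathcal N(0,1)$. Their outputs are $\sigma_k=\operatorname{sgn}(\boldsymbol J_k\cdot\boldsymbol x)$, and we put $\sigma_{-1}=d$. At step $m$ all machines receive the same new input, and each applies perceptron learning to the output of its predecessor:

$$\boldsymbol J_k^{m+1}=\boldsymbol J_k^m+\eta_kf_k^m\boldsymbol x^m,\qquad f_k=\tfrac12(\sigma_{k-1}-\sigma_k).\tag{1}$$

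The rates $\eta_k$ are positive constants. We write $\eta_0=\eta_B$ and $\eta_1=\eta$, and we measure time by $t=m/N$. The pair $\boldsymbol J_0,\boldsymbol J_1$ is the model of ref. 3.

We define

$$\kappa=\big|2e^{-a^2/2}-1\big|\in(0,1).$$

Let $\hat A$ be $\boldsymbol A/\sqrt N$ if $a<a_c$ and $-\boldsymbol A/\sqrt N$ if $a>a_c$. With this orientation, the mean over inputs satisfies $\langle d\,\boldsymbol x\rangle=\sqrt{2/(\pi N)}\,\kappa\hat A$. We denote by $R_k$ the direction cosine between $\boldsymbol J_k$ and $\hat A$, and by $\theta_{jk}$ the angle between $\boldsymbol J_j$ and $\boldsymbol J_k$.

## 3. Theory

### 3.1 Generalization error

The probability that $\sigma_k\ne d$ is a function $\epsilon_g(R_k)$ of the direction cosine alone [1]. This function is continuous on $[-1,1]$ and smooth inside. Its minimum $\epsilon_{\min}$ is positive, because no simple perceptron reproduces $d$. With $H(u)=\int_u^\infty e^{-v^2/2}dv/\sqrt{2\pi}$,

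$$\epsilon_g(0)=\frac12,\qquad \epsilon_g(1)=\begin{cases}1-2H(a),&a<a_c,\\ 2H(a),&a>a_c.\end{cases}$$

For $a>a_c$ the minimum is attained at $R=1$. For $a<a_c$ it is attained elsewhere [1].

### 3.2 Differential equations of order parameters

We use the scaled quantities

$$\tau=\frac{\eta t}{\sqrt{2\pi}},\qquad \lambda=\sqrt{2\pi}\,\eta,\qquad X_k=\frac{\eta}{\eta_k}\frac{\boldsymbol J_k}{\sqrt N},\qquad l_k=\|X_k\|,\qquad U_k=\frac{X_k}{l_k},$$

together with $U_{-1}=\kappa\hat A$ and $R_{-1}=\kappa$. A prime denotes $d/d\tau$, and $\perp$ denotes the component orthogonal to $\hat A$. The order parameters are $r_k=X_k\cdot\hat A=l_kR_k$ and $G_{jk}=X_j^\perp\cdot X_k^\perp$, so that $l_k^2=r_k^2+G_{kk}$.

By Eq. (1), the mean velocity of $X_k$ is $U_{k-1}-U_k$. In the thermodynamic limit $N\to\infty$ the order parameters obey

$$r_k'=R_{k-1}-R_k,\tag{2}$$

$$G_{jk}'=\frac{G_{j-1,k}}{l_{j-1}}+\frac{G_{j,k-1}}{l_{k-1}}-\Big(\frac1{l_j}+\frac1{l_k}\Big)G_{jk}+\lambda\langle f_jf_k\rangle.\tag{3}$$

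Terms of $G$ with an index $-1$ are omitted. The sample averages follow from $\langle\sigma_j\sigma_k\rangle=1-2\theta_{jk}/\pi$ and $\langle d\sigma_k\rangle=1-2\epsilon_g(R_k)$. Initially $r_k=0$, $G$ is diagonal, and $l_k=\eta/\eta_k$. As in ref. 3, we take the order parameter equations as the definition of the model at $N=\infty$. They imply

$$(l_0^2)'=-2l_0(1-\kappa R_0)+\lambda\epsilon_g(R_0),\tag{4}$$

$$(l_k^2)'=-2l_k(1-\cos\theta_{k-1,k})+\lambda\theta_{k-1,k}/\pi\qquad(k\ge1).\tag{5}$$

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $a$ and $\eta_B$ unless stated otherwise.

**Lemma 1.** *Equations (2) and (3) have a unique solution for all $\tau\ge0$. It satisfies $0\le R_k<1$, $c\eta\le l_0\le C\eta$, and $l_k\ge\min\{l_k(0),\lambda/2\pi\}$ for $k\ge1$.*

*Proof.* The equations with indices up to $k$ form a closed system, which is smooth while $G$ is positive definite. The right side of Eq. (4) lies between $-4l_0+\lambda\epsilon_{\min}$ and $-2(1-\kappa)l_0+\lambda$. Since $1-\cos\theta\le\theta$, that of Eq. (5) lies between $\theta_{k-1,k}(\lambda/\pi-2l_k)$ and $\lambda$. This proves the bounds on the lengths and excludes their divergence in finite time.

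Equation (3) has the form $G'=QG+GQ^{\mathsf T}+(\text{positive semidefinite})$ with $Q$ bounded. By variation of constants, $G$ stays uniformly positive definite on bounded intervals. Hence the solution is global and $R_k<1$. Finally, $r_k'=R_{k-1}-r_k/l_k$ gives $r_k\ge0$ by induction. ∎

It is convenient to realize this solution by vectors in the Hilbert space of square-integrable random variables. Let $\hat A,e_0,e_1,\dots$ be independent standard Gaussian variables, which form an orthonormal family. Independently of them, let $(M_k)$ be a centered Gaussian process with independent increments and covariance $\lambda\int_0^\tau\langle f_jf_k\rangle$. With the functions $l_k$ of Lemma 1 as given coefficients, solve the linear equations

$$X_k=l_k(0)e_k+S_{k-1}-S_k+M_k,\qquad S_k(\tau)=\int_0^\tau U_k,\qquad U_k=X_k/l_k,\tag{6}$$

where $S_{-1}=\kappa\hat A\tau$. The second moments obey Eqs. (2) and (3), which are linear once the coefficients are given. These vectors therefore have the required inner products. In particular $\|U_k\|=1$. Note also that $\|M_k(\tau)\|^2\le\lambda\tau$.

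We compare solutions by a standard argument for monotone operators [10].

**Lemma 2.** *Suppose that $X=Z-\int_0^\tau U$ with $\|U\|\le1$ and $X\cdot U=\|X\|$, and that $\tilde X,\tilde Z,\tilde U$ satisfy the same conditions. Then*

$$\Big\|\int_0^\tau(U-\tilde U)\Big\|^2\le4\int_0^\tau\|Z-\tilde Z\|.$$

*Proof.* The conditions give $(X-\tilde X)\cdot(U-\tilde U)\ge0$. The derivative of the left side is $2[(Z-\tilde Z)-(X-\tilde X)]\cdot(U-\tilde U)$, which is at most $4\|Z-\tilde Z\|$. ∎

### 3.3 Limit of a small learning rate

Let all students have the rate $\eta$, and keep $\eta_B$ fixed. Setting $\eta=0$ in Eq. (6) suggests the system

$$X_0=0,\quad U_0=\kappa\hat A,\qquad X_k'=U_{k-1}-U_k,\quad X_k(0)=e_k\quad(k\ge1),\tag{7}$$

where $U_k=X_k/\|X_k\|$ as long as $X_k\ne0$. We call it the *pursuit chain*. The points $P_k=S_k-(e_1+\dots+e_k)$ satisfy $X_k=P_{k-1}-P_k$. Thus $P_0$ walks along $\hat A$ at speed $\kappa$, and each $P_k$ runs toward $P_{k-1}$ at unit speed. For this chain we again write $l_k=\|X_k\|$ and $R_k=U_k\cdot\hat A$.

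**Lemma 3.** *There are finite times $0=T_0<T_1\le T_2\le\cdots$ and a solution of Eq. (7) with the following properties for $k\ge1$.*

1. *$X_k\ne0$ for $\tau<T_k$. For $\tau\ge T_k$, $X_k=0$ and $U_k=\kappa\hat A$.*
2. *$U_k$ is a nonnegative combination of $\hat A,e_1,\dots,e_k$, and $R_k>0$ for $\tau>0$.*
3. *$R_k$ is nondecreasing on $[0,T_k)$.*
4. *$\int_0^{T_k}R_k=\kappa T_k$.*

*Proof.* We use induction on $k$. Solve for $X_k$ until the first time $T_k$ at which it vanishes. For $\tau<T_k$,

$$X_k(\tau)=h(\tau)\Big(e_k+\int_0^\tau\frac{U_{k-1}}{h}\Big),\qquad h(\tau)=\exp\Big(-\int_0^\tau\frac1{l_k}\Big),\tag{8}$$

which gives property 2. Since $l_k'=U_k\cdot U_{k-1}-1$ is at most $\kappa-1$ after $T_{k-1}$, the time $T_k$ is finite.

Suppose that $T_k<T_{k-1}$. Then $U_{k-1}$ is a Lipschitz unit vector on $[0,T_k]$. The function $\phi=l_k+X_k\cdot U_{k-1}$ satisfies $\phi\ge l_k$ and

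$$\phi'=X_k\cdot U_{k-1}'\ge-\|U_{k-1}'\|\phi.$$

Hence $\phi(T_k)>0$, a contradiction. Therefore $T_k\ge T_{k-1}$, and the continuation in property 1 solves Eq. (7).

Next we show that each ratio $(U_k\cdot e_j)/R_k$ is nonincreasing on $(0,\infty)$. It vanishes from $T_k$ on, so consider $\tau<T_k$. For $j=k$, Eq. (8) shows that it equals $1/\int_0^\tau(R_{k-1}/h)$. For $j<k$, it is the mean over $(0,\tau)$ of the nonincreasing function $(U_{k-1}\cdot e_j)/R_{k-1}$ with the weight $R_{k-1}/h$. In both cases it is nonincreasing. Before $T_k$, $R_k^{-2}-1$ is the sum of the squares of these ratios, so property 3 follows.

Finally, $\sum_{j\le k}X_j\cdot\hat A=\int_0^\tau(\kappa-R_k)$, and the left side vanishes at $T_k$. ∎

In the next lemma a superscript $\eta$ marks the solution of Eq. (6).

**Lemma 4.** *Fix $k\ge1$ and let $\eta\to0$. Then $R_k^\eta\to R_k$ uniformly on compact subsets of $[0,T_k)$, and $\int_0^\tau R_k^\eta\to\int_0^\tau R_k$ for every $\tau$.*

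*Proof.* Apply Lemma 2 with $Z=X_j^\eta(0)+S_{j-1}^\eta+M_j$ and $\tilde Z=X_j(0)+S_{j-1}$, successively for $j=0,\dots,k$. We have $\|X_0^\eta(0)\|=\eta/\eta_B$ and $\|M_j\|^2\le\lambda\tau$. It follows that $S_j^\eta\to S_j$, and hence $X_j^\eta\to X_j$, uniformly on bounded intervals. Both claims follow. ∎

### 3.4 Students far from the moving teacher

A distant student initially behaves as if the chain had no beginning. To make this precise, extend the orthonormal family $e_j$, orthogonal to $\hat A$, to all integers $j$. Put

$$Y_k(s)=\sum_{i\ge0}e^{-s}\frac{s^i}{i!}\,e_{k-i},\qquad L(s)=\|Y_k(s)\|,\qquad V_k=Y_k/L.$$

For any sequence write $\nabla V_k=V_{k-1}-V_k$, and let $\beta=\|\nabla V_k\|\le\sqrt2$. In terms of modified Bessel functions,

$$L^2=e^{-2s}I_0(2s)\sim(4\pi s)^{-1/2},\qquad \beta^2=2-\frac{2I_1(2s)}{I_0(2s)}\to0\qquad(s\to\infty).$$

We relate $s$ to the time $\tau$ by

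$$\tau(s)=\int_0^sL\ \sim\ \tfrac43(4\pi)^{-1/4}s^{3/4}.\tag{9}$$

Since $dY_k/ds=\nabla Y_k$, we obtain

$$Y_k'=\nabla V_k,\qquad L'=-\tfrac12\beta^2,\qquad LV_k'=\nabla V_k+\tfrac12\beta^2V_k.\tag{10}$$

Thus $(Y_k)$ is a doubly infinite pursuit chain. We measure the deviation of the chain of Lemma 3 from it by

$$u_k=1-U_k\cdot V_k,\qquad g_k=1-l_k/L.$$

Property 2 gives $0\le u_k\le1$. The next lemma says that the influence of the moving teacher advances, asymptotically, by at most one student per unit of $s$. Its proof is a weighted estimate in the spirit of the relative entropy method [11].

**Lemma 5.** *For each $\xi\in(0,1)$ there are $c,C>0$, depending on $\xi$, such that $u_k+|g_k|\le Ce^{-ck}$ for all $k\ge1$ and $0\le\tau\le\tau(\xi k)$.*

*Proof.* Fix $\omega\in(0,1/2)$, on which the constants may depend, and define

$$\Psi(g)=\max_{|v|\le1}(gv-\omega v^2)=\begin{cases}g^2/4\omega,&|g|\le2\omega,\\ |g|-\omega,&|g|>2\omega.\end{cases}$$

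Its derivative $\Psi_g$ satisfies

$$|\Psi_g|\le1,\qquad \Psi_g^2\le\Psi/\omega,\qquad g\Psi_g\le2\Psi,\qquad |g|\le|\Psi_g|+2\Psi.\tag{11}$$

Let $E_k=l_ku_k+L\Psi(g_k)$. This function is locally Lipschitz in $\tau$, because $l_ku_k=\|X_k\|-X_k\cdot V_k$, and it vanishes at $\tau=0$. The choice $v=u_k$ gives $\Psi(g_k)\ge(g_k-\omega)u_k$, so

$$E_k\ge(1-\omega)Lu_k.\tag{12}$$

We claim that, for almost every $\tau$,

$$E_k'\le(1+\beta)u_{k-1}-u_k+C\beta E_k/L.\tag{13}$$

For $\tau>T_k$ this holds because $u_{k-1}=u_k=1$ and $E_k=(1-\omega)L$ decreases.

For $\tau<T_k$, put $D_j=U_j-V_j$, so that $\|D_j\|^2=2u_j-(1-\|U_j\|^2)\le2u_j$. Also put

$$\Gamma=\tfrac12\|\nabla D_k\|^2+\tfrac12\big(1-\|U_{k-1}\|^2\big)\ge0.$$

Then $\nabla D_k\cdot D_k=u_{k-1}-u_k-\Gamma$. Using $(l_ku_k)'=\nabla U_k\cdot D_k-l_kD_k\cdot V_k'$ and Eq. (10), we find

$$(l_ku_k)'=u_{k-1}-u_k-\Gamma+g_k\nabla V_k\cdot D_k+\frac{\beta^2l_ku_k}{2L}.$$

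Similarly, $(L-l_k)'=\Gamma+\nabla V_k\cdot\nabla D_k$, which gives

$$(L\Psi)'=\Psi_g\,(\Gamma+\nabla V_k\cdot\nabla D_k)+\tfrac12\beta^2(g_k\Psi_g-\Psi).$$

In the sum of these two equations the coefficient of $\Gamma$ is nonpositive. Hence

$$E_k'\le u_{k-1}-u_k+\beta|g_k|\|D_k\|+\beta|\Psi_g|\big(\|D_k\|+\|D_{k-1}\|\big)+\frac{\beta^2E_k}{2L}.$$

By Eq. (11), $|\Psi_g|\|D_j\|\le\Psi/2\omega+u_j$ and $|g_k|\|D_k\|\le|\Psi_g|\|D_k\|+3\Psi$. Since $\Psi\le E_k/L$ and $u_k\le2E_k/L$, Eq. (13) follows.

Now let $\mathcal E=\sum_{j=1}^k(1+\omega)^jE_j$. Sum Eq. (13) with these weights, and use $u_0=1$, $L\le1$ and Eq. (12). This gives

$$\frac{d\mathcal E}{ds}=L\mathcal E'\le C+\Big(\frac{\omega}{1-\omega}+C\beta\Big)\mathcal E.$$

Because $\beta\to0$, Gronwall's inequality yields $\mathcal E\le C\exp[\omega s/(1-2\omega)]$, with $C$ independent of $k$. For $s\le\xi k$ we therefore have

$$E_k\le C\exp\Big[k\Big(\frac{\xi\omega}{1-2\omega}-\ln(1+\omega)\Big)\Big].$$

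The exponent is negative if $\omega$ is small enough. Since $L\ge ck^{-1/4}$ in this range, $u_k$ and $\Psi(g_k)$ are exponentially small, and so is $g_k$. ∎

## 4. Results and discussion

### 4.1 Sum rule

**Theorem 1.** *For arbitrary positive learning rates and every $k\ge0$, the solution of Eqs. (2) and (3) satisfies*

$$\int_0^\tau(\kappa-R_k)=\sum_{j=0}^kr_j(\tau)\ge0,\qquad \lim_{\tau\to\infty}\frac1\tau\int_0^\tau R_k=\kappa.$$

*In particular, for $0<\delta<1$, the inequality $R_k\ge1-\delta$ holds on at most a fraction $\kappa/(1-\delta)$ of any interval $[0,\tau]$.*

*Proof.* The identity is the sum of Eq. (2) over the indices $0,\dots,k$. The signs and the bound on the fraction follow from $R_j\ge0$.

For the limit, assume $\|S_{k-1}-\kappa\hat A\tau\|=o(\tau)$, which is trivial for $k=0$. Apply Lemma 2 to Eq. (6) and to $\tilde X=0$, $\tilde U=\kappa\hat A$, $\tilde Z=\kappa\hat A\tau$. We have $\|Z-\tilde Z\|=o(\tau)$, so $\|S_k-\kappa\hat A\tau\|^2=o(\tau^2)$. This completes the induction, and the component along $\hat A$ gives the limit. ∎

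Every student thus has the same long-time mean as the moving teacher. It can exceed $\kappa$ only to the extent that it has previously stayed below $\kappa$.

### 4.2 Height of the overshoot

**Theorem 2.** *Fix $a$ and $\eta_B$, and let $\gamma=2\kappa/(1+\kappa)$. As $\eta\to0$, the solution of Eqs. (2) and (3) satisfies*

$$1-\max_{t\ge0}R_1\ \sim\ 2(1-\gamma)^{\gamma-1}\left(\frac{\sqrt{2\pi}\,\epsilon_g(1)}{4\kappa}\,\eta\right)^{\gamma}.\tag{14}$$

*The maximum is attained at $t\sim\sqrt{2\pi}/[(1-\kappa^2)\eta]$. Moreover, for all small $\eta$ and all $\delta>0$, the inequality $R_1\ge1-\delta$ holds on at most a fraction $C\delta^{(1-\kappa)/2\kappa}$ of any interval $[0,\tau]$.*

*Proof.* Write $l=l_1$, $R=R_1$ and $p=G_{01}$. All $O(\cdot)$ terms are uniform in time.

*Step 1: elimination of the moving teacher.* By Eq. (3),

$$p'=G_{00}/l_0-(1/l_0+1/l)\,p+\lambda\langle f_0f_1\rangle.$$

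By Lemma 1 the source terms are $O(\eta)$ and the damping rate is at least $c/\eta$. Thus $p=O(\eta^2)$.

We follow the sum $X_0+X_1$ through

$$n=\|X_0+X_1\|,\qquad z=r_0+r_1,\qquad w=n^2-z^2=G_{00}+2p+G_{11}.$$

These satisfy $n=l+O(\eta)$, $z=r_1+O(\eta)$ and $w=G_{11}+O(\eta^2)$. The output of the moving teacher cancels in $f_0+f_1=(d-\sigma_1)/2$. Adding the equations for the order parameters gives $w'=-2(p+G_{11})/l+\lambda\epsilon_g(R)$. Hence

$$z'=\kappa-R,\qquad w'=-2w/l+\lambda\epsilon_g(R)+O(\eta^2/l).\tag{15}$$

*Step 2: a bound valid at all times.* We show that

$$1-R^2\ge c\eta/l.\tag{16}$$

From $G_{00}'=-2G_{00}/l_0+\lambda\epsilon_g(R_0)$ and Lemma 1 we get $G_{00}\ge c\eta^2$. The angle between $X_0$ and $\hat A$ is therefore at least a constant $\theta_*>0$.

Next, Eq. (3) gives $G_{11}'\ge-4\sqrt{G_{11}}+\lambda\theta_{01}/\pi$. Suppose that $G_{11}\le c_1\eta^2$ with $c_1$ small. Since $l\ge c\eta$ and $R\ge0$, the angle between $X_1$ and $\hat A$ is then at most $\theta_*/2$. Hence $\theta_{01}\ge\theta_*/2$ and $G_{11}'>0$. It follows that $G_{11}\ge c_1\eta^2$ at all times.

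Finally consider $F=w+\eta^2-c_2\eta l$, which is positive initially. At a zero of $F$ we have $l\ge\eta/c_2$ and $w\le c_2\eta l$. Equation (5) gives $l'\le C$. By Eq. (15), $F'\ge\lambda\epsilon_{\min}-Cc_2\eta$ at such a zero, and this is positive for small $c_2$. Thus $F$ stays positive, and $c_2\eta l\le w+\eta^2\le CG_{11}$. Dividing by $l^2$ proves Eq. (16).

*Step 3: integration along the trajectory.* Let $\rho=z/n\in[0,1]$. While $n\ge C_1\eta$, with $C_1$ large, we have $R=\rho+O(\eta/n)$ and

$$1-R^2=(1-\rho^2)\big(1+O(\eta/n)\big)+O(\eta^2/n^2).\tag{17}$$

Substituting Eq. (15) into $n'=(zz'+w'/2)/n$ and $\rho'=(z'w-zw'/2)/n^3$ gives

$$n'=\kappa\rho-1+O(\eta/n),$$

$$\rho'=\frac{\kappa(1-\rho^2)}{n}-\frac{\lambda}{n^2}\Big[\frac{\rho\,\epsilon_g(R)}2+O\Big(1-\rho+\frac\eta n\Big)\Big].$$

We choose $C_1$ so that $-2\le n'\le-(1-\kappa)/2$ in this region. Then $n$ decreases from $n_0=1+O(\eta^2)$ to $C_1\eta$ and never exceeds $C_1\eta$ again. During the descent we use $n$ as the independent variable.

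Put $\mu=2\kappa/(1-\kappa)$ and $\Phi(\rho)=(1-\rho^2)(1+\rho)^{-2/(1-\kappa)}$. The derivative $\Phi_\rho$ obeys $\kappa(1-\rho^2)\Phi_\rho=-\mu(1-\kappa\rho)\Phi$. The leading terms therefore cancel in

$$\frac{d}{dn}\big(n^{-\mu}\Phi\big)=-\lambda b(n)\,n^{-\mu-2},\qquad b=\frac{-\rho\Phi_\rho\,\epsilon_g(R)/2+O(1-\rho+\eta/n)}{1-\kappa\rho+O(\eta/n)}.$$

The function $b$ is bounded. It tends to $b_*=4^{-1/(1-\kappa)}\epsilon_g(1)/(1-\kappa)$ as $\rho\to1$ and $\eta/n\to0$. Since $\rho=0$ initially, integration yields

$$\Phi(\rho)=\Big(\frac n{n_0}\Big)^{\mu}+\frac\lambda n\int_1^{n_0/n}b(nv)\,v^{-\mu-2}dv=\Big(\frac n{n_0}\Big)^{\mu}+O\Big(\frac\eta n\Big).\tag{18}$$

*Step 4: the peak.* Fix a large $K$, and let $n=\xi\eta^{1-\gamma}$ with $1/K\le\xi\le K$. By the last expression in Eq. (18), $b(nv)\to b_*$ uniformly for bounded $v$. The integral therefore tends to $b_*/(1+\mu)$. Using $\mu(1-\gamma)=\gamma$ and Eq. (17), we obtain, uniformly in $\xi$,

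$$\frac{1-R^2}{\eta^\gamma}\to4^{1/(1-\kappa)}\xi^\mu+\frac{\sqrt{2\pi}\,\epsilon_g(1)}{(1+\kappa)\,\xi}.\tag{19}$$

Before this window, Eqs. (17) and (18) give $1-R^2\ge cK^\mu\eta^\gamma$. After it, $l\le2\eta^{1-\gamma}/K$ forever, and Eq. (16) gives $1-R^2\ge cK\eta^\gamma$. For large $K$ the maximum of $R$ therefore lies in the window. The right side of Eq. (19) is smallest at

$$\xi_*=4^{-1/(1+\kappa)}\Big(\frac{\sqrt{2\pi}\,\epsilon_g(1)(1-\gamma)}{2\kappa}\Big)^{1-\gamma},$$

where it equals $\sqrt{2\pi}\,\epsilon_g(1)/(2\kappa\xi_*)$. Halving this value gives Eq. (14).

Up to the end of the window, $(n+\kappa z)'=-(1-\kappa^2)+o(1)$. The quantity $n+\kappa z$ falls from $1+o(1)$ to $o(1)$, so the peak is at $\tau\to1/(1-\kappa^2)$.

For the last assertion we may assume that $\delta$ is small. If $R\ge1-\delta$, Eq. (16) gives $\eta/n\le C\delta$, so this time belongs to the descent. Equations (17) and (18) then give $n\le C\delta^{1/\mu}$. The bounds on $n'$ show that such times have total length at most $C\delta^{1/\mu}$ and occur only after $\tau=1/4$. ∎

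The two terms in Eq. (19) explain the exponent. The first is the remnant of the initial vector, which decays as the student shrinks. The second is the noise of the updates, which grows in importance as the student shrinks. The peak occurs where they balance, and its leading order does not depend on $\eta_B$.

For the values $a=0.5$ and $\eta=0.01$ used in ref. 3, we have $\kappa=0.765$ and $\gamma=0.867$, and the leading term (14) gives $\max R_1\approx0.98$. This is consistent with the peak read there as unity, although Lemma 1 shows that unity is never reached.

### 4.3 Duration of the overshoot

By Theorem 2, one slow student uses almost none of the time that Theorem 1 allows for accurate alignment. A long chain uses all of it.

**Theorem 3.** *Fix $a$ and $\eta_B$, let all students have the rate $\eta$, and put*

$$t_k=\frac43\,\pi^{1/4}\,\frac{k^{3/4}}{\eta}.$$

*Then the solution of Eqs. (2) and (3) satisfies*

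$$\lim_{k\to\infty}\lim_{\eta\to0}R_k\big|_{t=\alpha t_k}=\begin{cases}0,&0\le\alpha<1,\\[1mm] 1,&1<\alpha<1/(1-\kappa),\end{cases}$$

*uniformly on compact subsets of these ranges. In the same limit, the mean of $R_k$ over any interval $[\alpha_1t_k,\alpha_2t_k]$ with $1/(1-\kappa)<\alpha_1<\alpha_2$ tends to $\kappa$.*

*Proof.* Let $\tau_k=\tau(k)$. By Eq. (9), $\eta t_k/\sqrt{2\pi}\sim\tau_k$ and $\tau(\xi k)/\tau_k\to\xi^{3/4}$. By Lemma 4 and property 1 of Lemma 3, it suffices to prove the two limits for the pursuit chain and to show that $T_k/\tau_k\to1/(1-\kappa)$.

*Step 1: before $\tau_k$.* Let $v_k=\|U_k^\perp\|$. Since $V_k$ is a unit vector orthogonal to $\hat A$, we have $R_k\le\sqrt{2u_k}$ and $v_k\ge1-u_k$. Lemma 5, with $\xi$ arbitrarily close to 1, gives the limit for $\alpha<1$. It also gives

$$\int_0^{\tau_k}R_k=o(\tau_k),\qquad \int_0^{\tau_k}v_k=(1-o(1))\tau_k,\qquad T_k\ge(1-o(1))\tau_k.\tag{20}$$

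The last relation holds because $u_k=1$ from $T_k$ on.

*Step 2: the transverse path length.* Let $\Lambda_k=\int_0^\infty v_k$, so that $\Lambda_0=0$. Before $T_k$, the vector $U_k^\perp$ is a positive multiple of $X_k^\perp\ne0$. Hence

$$\|X_k^\perp\|'\le v_{k-1}-v_k.$$

After $T_k$ both sides vanish. Fix $\xi<1$ and integrate from $\tau^*=\tau(\xi(k-1))$ to infinity. On $[0,\tau^*]$ use $v_k-v_{k-1}\le u_{k-1}$ instead. By Lemma 5,

$$\Lambda_k-\Lambda_{k-1}\le l_k(\tau^*)+\int_0^{\tau^*}u_{k-1}=\big(\xi^{-1/4}+o(1)\big)L(k).$$

We have $\sum_{j\le k}L(j)\sim\tau_k$. Summing over $k$ and then letting $\xi\to1$ gives $\Lambda_k\le(1+o(1))\tau_k$. By Eq. (20), almost all of this length has been traveled by the time $\tau_k$, so

$$\int_{\tau_k}^\infty v_k=o(\tau_k).\tag{21}$$

*Step 3: after $\tau_k$.* If $T_k\le\tau_k$ for infinitely many $k$, property 4 and the first relation in Eq. (20) would give $T_k=o(\tau_k)$ along these $k$. This contradicts the last relation in Eq. (20). Thus $T_k>\tau_k$ for large $k$.

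On $[\tau_k,T_k)$ we have $R_k=\sqrt{1-v_k^2}\ge1-v_k$. Equation (21) gives

$$\int_{\tau_k}^{T_k}(1-R_k)=o(\tau_k).$$

Property 4 now reads $\kappa T_k=T_k-\tau_k+o(\tau_k)$, and so $T_k/\tau_k\to1/(1-\kappa)$. For $1<\alpha<1/(1-\kappa)$ and large $k$, property 3 gives

$$(\alpha-1)\tau_k\big(1-R_k(\alpha\tau_k)\big)\le\int_{\tau_k}^{T_k}(1-R_k)=o(\tau_k).$$

This proves the second limit and its uniformity. ∎

The plateau fills a fraction $\kappa$ of the interval $[0,t_k/(1-\kappa)]$. Therefore, for every $\delta>0$, some $k$ and $\eta$ give $R_k\ge1-\delta$ on at least a fraction $\kappa-\delta$ of that interval. The bound in Theorem 1 is sharp as $\delta\to0$.

Theorem 3 also holds for the stochastic algorithm (1), with the inner limit replaced by the limit in probability as $N\to\infty$ and $\eta\to0$ at any relative speed. To see this, note that one step advances $\tau$ by $\Delta=\eta/(\sqrt{2\pi}N)$. The increment of $X_k$ has conditional mean $\Delta(U_{k-1}-U_k)$ and conditional mean square at most $\lambda\Delta$. Thus Eq. (6) holds in $\mathbb R^N$, where $M_k$ is a martingale plus an $O(\Delta)$ term. By Doob's inequality, $M_k$ tends to zero in probability, uniformly on bounded intervals. The initial vectors $X_1,\dots,X_k$ are within $o(1)$ of an orthonormal family orthogonal to $\hat A$. The proof of Lemma 4 then applies to the pursuit chain built on that family.

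The exponent $3/4$ means that the pulse accelerates. While distant students wait, they learn from one another, and their lengths shrink as $s^{-1/4}$. A shorter student turns faster and so passes the pulse on sooner.

For $a>a_c$, the generalization error on the plateau is $2H(a)$, the smallest possible for a simple perceptron. At $a=2$, for example, the steady error of the moving teacher is $\epsilon_g(\kappa)\approx0.28$. In the limit of Theorem 3, a distant student has the error $0.046$ during the last $73\%$ of the time up to its fall. For $a<a_c$, the plateau still recovers the true weight direction, but this does not minimize the error. At $a=0.5$ the error on the plateau is $0.38$, compared with $0.31$ for the moving teacher.

## 5. Conclusion

We have determined the height and the possible duration of the overshoot in constant-rate perceptron learning from a moving teacher. In the thermodynamic limit, one slow student misses perfect alignment by an amount of order $\eta^{2\kappa/(1+\kappa)}$, and it stays near alignment only briefly. When each student teaches the next, the overshoot is amplified. In the limit $\eta\to0$ followed by $k\to\infty$, it becomes a rectangular pulse of unit height that reaches the $k$th student at a time proportional to $k^{3/4}$ and saturates the sum rule.

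Two questions remain open. We have not determined how far the pulse travels at a fixed $\eta>0$, and we have proved the return to $\kappa$ after the pulse only on time average.
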